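# Probabilistic Analysis of Stabilized Inverse Diffusions in 2-D

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilized inverse diffusion equation (SIDE) segments an image by merging neighboring regions irreversibly. We prove statistical guarantees for it on an $n\times n$ image, at noise levels which do not decrease with $n$. Suppose that the force is bounded above and away from zero, and that the pixels are drawn independently from two distributions with Bhattacharyya coefficient below $4/27$. Run on log-likelihood ratios for a logarithmic time, the SIDE then misclassifies only polylogarithmically many pixels per unit of edge length. For the signum force and binary images in white Gaussian noise, it attains the minimax segmentation rate, up to a constant, over a wide range of perimeter classes. It starts from single pixels when the contrast is at least four noise standard deviations, and from blocks otherwise. In the same model, for a nearly horizontal edge and a contrast-to-noise ratio above an absolute constant, stopping at two regions locates the edge within $n^{o(1)}$ pixels in every column.

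## ■ 1 Introduction.

Nonlinear diffusions are designed by deterministic reasoning and then applied to noisy data. Pollak [1, Chapter 4] asked whether they solve standard statistical problems, and whether their errors can be quantified. For the 1-D SIDE with the signum force he answered both questions: the equation computes maximum likelihood segmentations, and its error in locating a change can be bounded. For images he gave two conjectures, together with experiments in which the SIDE of [2], stopped at two regions, finds an accurate boundary. This leaves the question:

> Is the 2-D SIDE an accurate estimator of edges in noise? (*)

In 1-D, the signum SIDE coincides with total variation regularization [3, 4]. In 2-D, the latter has a well-developed statistical theory [5, 6, 7], but its regions can split as the parameter grows [8]. The regions of a SIDE cannot. One accidental merge ties two sides of an edge together forever, and there is no bound, independent of the region sizes, on the flux through the tie. The output is not even continuous in the data. Other merging rules have been analyzed, for example in [9, 10], and percolation has been used to analyze thresholded images [11]. To our knowledge, no statistical guarantee has been published for the 2-D SIDE.

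We answer (*) affirmatively, under separation conditions which allow a fixed positive fraction of the pixels to look as if they came from the wrong class.

In Section 3 we identify what the 2-D SIDE optimizes, and give a counterexample to both conjectures of [1]. We then prove our main deterministic estimate, which bounds the growth of a penalized likelihood along the evolution. In Section 4 we deduce an error bound for edges of arbitrary shape and for all forces bounded above and away from zero (Theorem 4.2). For the signum force and Gaussian noise, this gives the minimax rate, including its logarithmic factor (Theorem 4.5). When the contrast is below four standard deviations, that theorem uses an initial segmentation into blocks. In Section 5 we treat the parameter-free rule "stop at two regions", for a nearly horizontal edge of sufficient contrast (Theorem 5.1). There the noise helps, because it makes every false boundary rough and so pins the true one.

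## ■ 2 Background and Notation.

Let $\Omega=\{1,\dots,n\}^2$ and $N=n^2$. A *bond* joins two horizontally or vertically adjacent pixels $x\sim x'$ of $\Omega$. For $S\subset\Omega$, let $\partial S$ be the set of bonds with exactly one endpoint in $S$, and write $v(S)=\sum_{x\in S}v_x$. We use the isoperimetric inequality $|\partial S|\ge\sqrt{|S|}$, valid for $|S|\le N/2$.

The force $F$ is odd, Lipschitz on $(0,\infty)$, and satisfies
$$0<\rho\le F(v)\le 1\qquad (v>0).$$
It need not be monotone. The signum force has $\rho=1$.

**Definition 2.1.** A *region* is a maximal connected set on which the image is constant. The *SIDE* with data $y$ starts from $u(0)=y$ and moves the value of each region $R$ by
$$\dot u_R=\frac1{|R|}\sum_{x\in R,\;x'\notin R,\;x\sim x'}F(u_{x'}-u_x).\tag{2.1}$$
Adjacent regions whose values meet are merged permanently. ■

This is the 2-D equation of [2]. Between merges it is a Lipschitz system. The values stay in their initial range, and $|\dot u_x|\le4$.

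Our task is to recover a set $A\subset\Omega$ by thresholding $u(t)$. After a shift, the threshold is $0$. Put $\tau_x=1$ on $A$ and $\tau_x=-1$ off $A$, and call $z_x=\tau_xy_x$ the *margin* at $x$. Fix a set $\Gamma$ containing both endpoints of every bond of $\partial A$. It may also contain other ambiguous pixels, such as those on a blurred edge. A set is *rooted* if each of its connected components meets $\Gamma$.

For Section 5 we need local versions of our estimates.

**Definition 2.2.** A *window* is a set of columns $I=\{p,\dots,q-1\}$, and $|I|=q-p$. The *bonds of $I$* are those whose leftmost column is in $I$. We write $M_I$ and $\partial_IS$ for the parts of $M$ and $\partial S$ belonging to $I$, and set
$$G_I=|\Gamma_I|+\log N .$$
The *break points* of a set $M$ are $1$, $n+1$, and the columns which do not meet $M$. The window is *closed for $M$* if $p$ and $q$ are break points, and *minimal* if they are consecutive ones. ■

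The full window is closed for every set. For it we drop the subscript $I$.

## ■ 3 The SIDE and a Penalized Statistic.

Call $S$ *descending* at time $t$ if $u_x(t)>u_{x'}(t)$ whenever $x\in S$, $x'\notin S$ and $x\sim x'$.

**Lemma 3.1.** *There are Lipschitz functions $Z_{xx'}=-Z_{x'x}$ of time, vanishing at $0$, such that*
$$y_x-u_x(t)=\sum_{x'\sim x}Z_{xx'}(t).$$
*If $u_x(t)>u_{x'}(t)$, then $y_x>y_{x'}$, and $\rho\le\dot Z_{xx'}\le1$ on $[0,t]$.*

**Proof.** On bonds between different regions, put $\dot Z_{xx'}=F(u_x-u_{x'})$. By (2.1), the flux still required at the pixels of a region sums to zero, so it can be routed along a spanning tree of that region. Neighbors which differ at time $t$ have never been equal, and so have never changed order. ■

Define
$$Z_I(S)=\sum_{\text{bonds }xx'\text{ of }I}Z_{xx'}\,\big(1_S(x)-1_S(x')\big).$$
Then
$$Z_I(M)=(y-u)(M_I)\quad\text{if $I$ is closed for $M$},\tag{3.1}$$
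$$\rho t|\partial_IS|\le Z_I(S)\le t|\partial_IS|\quad\text{if $S$ is descending}.\tag{3.2}$$

**Proposition 3.2.** *For the signum force, $S=\{u(t)>0\}$ maximizes $y(S')-t|\partial S'|$ among all unions $S'$ of regions of $u(t)$.*

**Proof.** We have $y(S')-t|\partial S'|\le y(S')-Z(S')=u(S')\le u(S)=y(S)-t|\partial S|$. ■

The conjectures of [1] concern a simpler evolution, and assert optimality among the coarsenings of the *initial* segmentation. Both fail.

**Example 3.3.** In equation (4.48) of [1], the regions are the components of $\{y>0\}$ and $\{y<0\}$. We interpret merging as in the 1-D algorithm of [1]: a region $R$ is erased, and joined with all its neighbors, at time $|y(R)|/p(R)$. Here $p$ is the perimeter (Conjecture 1) or the number of neighbors (Conjecture 2).

In a background of total mass $-1000$, place an isolated pixel of mass $7$ and a $9\times5$ rectangle. The interior of the rectangle contains three mutually non-adjacent objects. Two are pixels of mass $-1000$. The third is a $3\times3$ square, whose center has mass $100$ and whose ring has mass $-2$. The rest of the rectangle has mass $8$.

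Under either rule the ring is erased first and the isolated pixel second. The positive set then has mass $106$ and perimeter $36$, and there are four regions. The coarsening which keeps only the center and the isolated pixel has mass $107$, perimeter $8$, and three regions. It is better under both constraints. ■

Proposition 3.2 does not by itself bound the error, since the current regions might already straddle the edge. We must follow the statistic through time.

### ■ 3.1 Growth of the Statistic.

Fix $\delta>0$. For $c\in\{-\delta,0,\delta\}$, let
$$E_c(t)=\{u(t)>c\}\,\triangle\,A$$
be the set of errors at level $c$. Let $M_c$ be the union of the components of $E_c$ which meet $\Gamma$, and put $S_c=A\triangle M_c$. We call the other components *islands*.

An island $Q$ and all its neighbors lie on the same side of $\partial A$. Hence $Q$ is a component of $\{u>c\}$ or of its complement. This has two consequences. First, $A\triangle M$ is descending whenever $M$ consists of $M_c$ and some islands of level $c$. Second, (3.1) and (3.2) give, for an island of any level which is contained in $E_0$,
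$$-z(Q)\ge\sum_{x\in Q}|u_x|+\rho t|\partial Q|.\tag{3.3}$$

For $I$ closed for $M_c$, define
$$W^c_I=Z_I(S_c)+\sum_{x\in M_{c,I}}\tau_x(y_x-c)=Z_I(A)-\sum_{x\in M_{c,I}}|u_x-c|.\tag{3.4}$$
The two expressions agree by Lemma 3.1, because $1_{S_c}=1_A-\tau1_{M_c}$. For the signum force, $W^0=y(A)-\big(y(S_0)-t|\partial S_0|\big)$. Up to its sign and a constant, this is the statistic of Proposition 3.2 with the islands removed.

**Definition 3.4.** The data are *admissible*, with constant $C_0$, if the following hold for every window $I$ and every rooted set $M$ lying in $I$.

(a) $z(M)\ge2\delta|M|-C_0G_I$.

(b) If $r\ge0$, and $Q_1,Q_2,\dots$ are disjoint connected subsets of $M\setminus\Gamma$ with $z(Q_i)\le-r$, then
$$-\sum_iz(Q_i)\le C_0e^{-r/8}\big(|M|+|\Gamma_I|\big)+C_0\log N.\qquad ■$$

Assume admissibility for the rest of this section. By (3.2) and (a),
$$W_I^c+C_0G_I\ge\rho t|\partial_IS_c|+\delta|M_{c,I}|.\tag{3.5}$$

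Put $U=M_{-\delta}\cup M_\delta$. A path cannot cross $\partial A$ before reaching $\Gamma$, so each pixel of $M_c$ is joined to $\Gamma$ within $E_c$ on its own side. Therefore
$$U\setminus A=M_{-\delta}\setminus A,\qquad U\cap A=M_\delta\cap A,\qquad M_0\subset U.$$
The next lemma controls $U$ through $W^0$. The proposition after it controls the growth of $W^0$ through $U$.

**Lemma 3.5.** *If $I$ is closed for $U$, then*
$$W_I^{\pm\delta}\le W_I^0+(\delta+C_0)|M_{0,I}|+C_0G_I .$$

**Proof.** Take $c=-\delta$; the other case is symmetric. By (3.4),
$$W^c_I-W^0_I=\sum_{M_{0,I}}|u_x|-\sum_{M_{c,I}}|u_x-c|.$$
A pixel of $M_0\setminus A$ lies in $M_c$ and contributes a negative amount. A pixel of $M_0\cap A$ contributes at most $\delta$, unless it lies in an island of level $c$. Such an island is contained in $M_0$. By (3.3) and (b) with $r=0$, these islands contribute at most $C_0(|M_{0,I}|+G_I)$. ■

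**Proposition 3.6.** *Let $h=\delta/5$, let $I$ be closed for $U=U(t)$, and put*
$$\bar m=C_0e^{-\rho t/8}\big(|U_I|+|\Gamma_I|\big)+C_0\log N .$$
*For $s\in[t,t+h]$ we have $M_0(s)\subset U$. If $t>0$, then*
$$W_I^0(s)+C_0G_I\le(s/t)^{1/\rho}\big(W_I^0(t)+C_0G_I+\bar m\big).\tag{3.6}$$
*If $t=0$, then $W_I^0(s)\le4h(|\Gamma_I|+|U_I|)+\bar m$. If there are no islands of level $0$ during $[t,t+h]$, we may take $\bar m=0$.*

**Proof.** No value moves by as much as $\delta$ in time $h$. So $E_0(s)\setminus A\subset E_{-\delta}(t)$ and $E_0(s)\cap A\subset E_\delta(t)$. It follows that $M_0(s)\subset U$, and that every island of $E_0(s)$ which meets $U$ is contained in $U$. Thus $\tilde M(s)=E_0(s)\cap U$ consists of $M_0(s)$ and some islands, and $\tilde S(s)=A\triangle\tilde M(s)$ is descending. Set
$$\tilde W(s)=Z_I(\tilde S)+z(\tilde M_I)=Z_I(A)+\sum_{x\in U_I}\min\big(\tau_xu_x(s),0\big).$$
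Unlike $W_I^0$, this function is Lipschitz.

A Lipschitz function has zero derivative almost everywhere on its zero set. Hence, for almost every $s$, we may differentiate $\tilde W$ with $\tilde M$ held fixed. Lemma 3.1 then gives
$$\tilde W'(s)\le|\partial_I\tilde S(s)|.$$

By (3.3), each island $Q\subset\tilde M_I$ has $z(Q)\le-\rho t$. By (b), the sum of $-z(Q)$ over these islands is at most $\bar m$. Using (3.3) again, and then (3.2) and (a), we get
$$\tilde W\le W_I^0\le\tilde W+\bar m,\qquad \tilde W+C_0G_I+\bar m\ge\rho s|\partial_I\tilde S|.$$
So $f=\tilde W+C_0G_I+\bar m$ satisfies $f'\le f/(\rho s)$, which yields (3.6). For $t=0$, use $\tilde W(0)\le0$ and $|\partial_I\tilde S|\le4(|\Gamma_I|+|U_I|)$. ■

## ■ 4 Detection and Estimation Problems Solved by the SIDE.

### ■ 4.1 Probability Bounds.

Our noise assumption is that, for some $\beta<4/27$, some $B<\infty$, and every $Q\subset\Omega$,
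$$\mathbb E\,e^{-z(Q)}\le e^{-2\delta|Q|}\,\beta^{|Q\setminus\Gamma|}B^{|Q\cap\Gamma|}.\tag{4.1}$$
For independent pixels it suffices to check singletons. The next proof uses counting and covering arguments of the kind developed for greedy lattice animals [12].

**Lemma 4.1.** *Under (4.1), the data are admissible with probability at least $1-C/N$, where $C$ and $C_0$ depend only on $\beta$ and $B$.*

**Proof.** A connected set of $m$ pixels has at most $2m+2$ outer neighbors. In site percolation with parameter $1/3$, it is therefore the cluster of a given one of its pixels with probability at least $(1/3)^m(2/3)^{2m+2}$. So at most $\frac94(27/4)^m$ such sets contain a given pixel (a standard count; see [13]). Put
$$\Sigma=\tfrac94\sum_{m\ge1}(27\beta/4)^m<\infty.$$

(a) A rooted set in $I$ consists of a subset of $\Gamma_I$ and of disjoint connected sets outside $\Gamma$, each containing a neighbor of $\Gamma_I$. Hence
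$$\sum_M\mathbb E\,e^{2\delta|M|-z(M)}\le(1+B)^{|\Gamma_I|}(1+\Sigma)^{4|\Gamma_I|}.$$
Apply Markov's inequality and sum over the at most $N$ windows.

(b) Fix $I$, an integer $r\in[0,N]$, and the value $k=|M|+|\Gamma_I|$. Let $\ell=\lceil e^{r/6}\rceil$. Traverse each component of $M$ by a depth-first walk from a pixel of $\Gamma_I$, recording every $\ell$-th position. There are at most $j=\lfloor2k/\ell\rfloor$ records. The number of possible lists of records is at most
$$\binom{k+j}{j}(9\ell^2)^j\le\exp\big(Ck\log(2\ell)/\ell\big).$$
Let $Y$ be the set of pixels within distance $\ell$ of $\Gamma_I$ or of a record. Then $M\subset Y$ and $|Y|\le27\ell^2k$.

If $z(Q)\le-r$, then $e^{-z(Q)/2}\le e^{-z(Q)-r/2}$. For a fixed $Y$, summing over all families of disjoint connected subsets of $Y\setminus\Gamma$ gives
$$\sum_{\{Q_i\}}\mathbb E\prod_ie^{-z(Q_i)-r/2}\le\exp\big(|Y|\Sigma e^{-r/2}\big).$$
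So, except with probability $N^{-6}$, every family in (b) satisfies
$$-\tfrac12\sum_iz(Q_i)\le Ck\frac{\log 2\ell}{\ell}+27\ell^2k\Sigma e^{-r/2}+6\log N\le Cke^{-r/8}+6\log N.$$
Sum over $I$, $k$ and $r$. Other values of $r$ follow by rounding down and enlarging $C_0$. ■

**Theorem 4.2.** *Assume (4.1). With probability at least $1-C/N$, for all $t\ge0$,*
$$|M_0(t)|+t|\partial S_0(t)|\le C\big(|\Gamma|+\log^2N\big)(1+t)^{1/\rho}.\tag{4.2}$$
*On the same event there are no islands of level $0$ for $t\ge t_*=4\rho^{-1}\log N$. From then on $S_0=\{u>0\}$, and (4.2) bounds the number of all misclassified pixels. The constant depends only on $\beta,B,\delta,\rho$.*

**Proof.** The probability that some connected $Q\subset\Omega\setminus\Gamma$ has $-z(Q)\ge4\log N$ is at most $\Sigma N^{-3}$. By (3.3), this excludes islands $Q\ne\Omega$ after $t_*$. The island $Q=\Omega$ requires $\Gamma=\emptyset$ and $z(\Omega)\le0$, and has probability at most $\beta^N$.

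Now let the data be admissible, use the full window, and put
$$V(t)=W^0(t)+C_0G+|\Gamma|+\log^2N.$$
By (3.5), $V\ge|\Gamma|+\log^2N$, and the left side of (4.2) is at most $CV$. Lemma 3.5 and (3.5) give $|U(t)|\le CV(t)$.

Since $W^0(0)\le0$, Proposition 3.6 gives $V\le C(|\Gamma|+\log^2N)$ on $[0,h]$. For $t=jh$ with $j\ge1$, and $s\in[t,t+h]$, it gives
$$V(s)\le(s/t)^{1/\rho}\Big(1+Ce^{-\rho t/8}+\frac{C_0}{\log N}\Big)V(t).$$
The middle factor can be dropped once $t\ge t_*$. Only $O(\log N)$ steps precede $t_*$, so the product of these factors is bounded. ■

### ■ 4.2 Two Known Distributions.

**Corollary 4.3.** *Let the observations $o_x$ be independent, with density $f_1$ on $A$ and $f_0$ off $A$. Assume that the two laws are equivalent and that $\int\sqrt{f_0f_1}<4/27$. Run the SIDE on $y_x=\frac12\log\big(f_1(o_x)/f_0(o_x)\big)$. With probability at least $1-C/N$, the set $\{u(t_*)>0\}$ differs from $A$ in at most $C(|\partial A|+\log^2N)(\log N)^{1/\rho}$ pixels.*

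**Proof.** Let $\Gamma$ consist of the endpoints of $\partial A$. At every pixel, $\mathbb Ee^{-z_x}=\int\sqrt{f_0f_1}$. So (4.1) holds for small $\delta$. ■

This covers changes in variance and heavy-tailed observations. Some separation condition is necessary. Take Bernoulli observations with parameters $0.05$ and $0.1$ on the two halves of $\Omega$. The zeros dominate supercritical site percolation [13]. With high probability one initial region then occupies a positive fraction of both halves, and every segmentation which the SIDE produces has errors of order $N$.

### ■ 4.3 White Gaussian Noise.

Let the data be $\theta+\sigma w$, where $w$ has independent standard Gaussian entries.

**Corollary 4.4.** *Let $\theta$ be any image and $\alpha$ any level. Put $A=\{\theta>\alpha\}$. Let $\Gamma$ consist of the endpoints of $\partial A$ and the pixels with $|\theta_x-\alpha|<2\sigma$. With probability at least $1-C/N$, for all $t\ge3\rho^{-1}\sigma\sqrt{\log N}$, the set $S=\{u(t)>\alpha\}$ satisfies*
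$$|S\triangle A|+\frac t\sigma|\partial S|\le C\big(|\Gamma|+\log^2N\big)(t/\sigma)^{1/\rho}.$$
*Here $C$ depends only on $\rho$.*

**Proof.** Subtract $\alpha$, and multiply both values and time by $2/\sigma$. This preserves $\rho$. Now $\mathbb Ee^{-z_x}\le e^{-2}<4/27$ off $\Gamma$, and $\mathbb Ee^{-z_x}\le e^2$ on $\Gamma$. So (4.1) holds with $\delta=0.01$.

It remains to exclude islands after the rescaled time $6\rho^{-1}\sqrt{\log N}$. An island $Q$ of size $m\le N/2$ would have $-z(Q)\ge6\sqrt{m\log N}$, by (3.3) and isoperimetry. Since $z(Q)$ has mean at least $4m$ and variance $4m$, this has probability at most $e^{-2m}N^{-4}$. A larger island would have $z(Q)\le0$, which has probability at most $e^{-2m}$. Sum over connected sets. ■

We now compare the SIDE with all other estimators.

**Theorem 4.5.** *Fix $\kappa,\eta>0$. Let $\theta=d\,1_A$ with $0<d\le\kappa\sigma$. Put $b=1$ if $d\ge4\sigma$, and $b=\lceil8\sigma/d\rceil$ otherwise. Assume that $b$ divides $n$, that $N$ is large, and that*
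$$b\log^2N\le P\le N^{1-\eta}/b.$$
*Start the signum SIDE from the averages of the data over $b\times b$ blocks, and let $S=\{u(3\sigma\sqrt{\log N})>d/2\}$. Then*
$$cPb\sqrt{\log N}\le\inf_{\hat A}\sup_{|\partial A|\le P}\mathbb E|\hat A\triangle A|\le\sup_{|\partial A|\le P}\mathbb E|S\triangle A|\le CPb\sqrt{\log N}.$$
*The infimum is over all estimators, and $c,C>0$ depend only on $\kappa$ and $\eta$.*

**Proof.** *Upper bound.* For $b=1$ this is Corollary 4.4. For $b>1$, the evolution is the SIDE on the grid of blocks, with noise level $\sigma/b$ and with time divided by $b$. Apply Corollary 4.4 on that grid.

Since $2\sigma/b\le d/4$, a block belongs to $\Gamma$ only if $A$ occupies between $1/4$ and $3/4$ of it, or of its union with a neighbor. By isoperimetry, that block or pair contains at least $cb$ bonds of $\partial A$. Hence $|\Gamma|\le CP/b$. The blocks whose label in $S$ differs from their majority label therefore have expected area at most
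$$Cb^2\big(P/b+\log^2N\big)\sqrt{\log N}+Cb^2,$$
where the last term accounts for the exceptional event. A block containing $j$ bonds of $\partial A$ has at most $\min(j^2,b^2)\le jb$ minority pixels. These add at most $Pb$.

*Lower bound.* Let $\ell=\lfloor c_1b\sqrt{\log N}\rfloor$ and $k=\lfloor P/4\ell\rfloor\ge1$. The image contains $k$ groups of at least $N^{\eta/2}$ squares of side $\ell$, all disjoint. Let $A$ consist of one square from each group, chosen uniformly and independently. Then $|\partial A|\le P$.

Two choices within a group have Kullback–Leibler divergence $d^2\ell^2/\sigma^2\le Cc_1^2\log N$. For small $c_1$, Fano's inequality shows that any rule misidentifies the square with probability at least $1/2$. An estimate making fewer than $\ell^2$ errors in the group would identify it. So the risk is at least $k\ell^2/2\ge cP\ell$. ■

The SIDE also restores the intensities. For this we use a theorem of Ding and Wirth [14], which builds on work of Leighton, Shor and Talagrand. Let $\partial^*$ denote the bond boundary in $\mathbb Z^2$. For white Gaussian noise, the maximum of $w(Q)/|\partial^*Q|$ over connected sets $Q\subset[-n,n]^2$ containing the origin has expectation $O(\log^{3/4}n)$.

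This maximum is a $\frac14$-Lipschitz function of $w$. Gaussian concentration therefore allows a union bound over base points and signs. For $|Q|\le N/2$ we have $|\partial^*Q|\le C|\partial Q|$ and $|Q|\le n|\partial Q|$. Let $\bar w$ be the average of $w$. Summing over components and taking complements, we obtain, with probability at least $1-C/N$,
$$\big|w(Q)-\bar w|Q|\big|\le\Lambda|\partial Q|\ \text{ for all }Q\subset\Omega,\qquad|\bar w|\le2\sqrt{\tfrac{\log N}{N}},\tag{4.3}$$
where $\Lambda=C\log^{3/4}N\ge3\sqrt{\log N}$.

**Proposition 4.6.** *Let $\theta=d\,1_A$ with $d\ge4\sigma$. With probability at least $1-C/N$, for all $t\ge\sigma\Lambda/\rho$,*
$$\|u(t)-\theta\|^2\le Cd^2\big(|\partial A|+\log^2N\big)(t/\sigma)^{1/\rho}.$$

**Proof.** We adapt the basic inequality used for total variation denoising [5]. Write $y=\theta+\sigma w$ and $\mathrm{TV}(v)=\sum_{\text{bonds}}|v_x-v_{x'}|$. Let $S=\{u>d/2\}$ and $v=u-d\,1_S$. Lemma 3.1 gives
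$$\langle v,y-u\rangle\ge\rho t\,\mathrm{TV}(u)-dt|\partial S|.$$
Integrating (4.3) over the level sets of $v$ gives $\langle v,w-\bar w\rangle\le\Lambda\big(\mathrm{TV}(u)+d|\partial S|\big)$. Since $y-u=\sigma w+(\theta-d\,1_S)-v$, we obtain
$$\|v\|^2\le2dt|\partial S|+\big(2\sigma\sqrt{\log N}+d|S\triangle A|^{1/2}\big)\|v\|.$$
Now apply Corollary 4.4. ■

For fixed $d,\sigma$ and $|\partial A|=O(n)$, the squared error per pixel at time $\sigma\Lambda/\rho$ is thus $n^{-1}$ times a power of $\log n$. The worst-case rate of optimally tuned linear smoothing on images with edges is $n^{-2/3}$ [15, Theorem 4.1].

## ■ 5 Performance of the Two-Region Stopping Rule.

The last merge can occur at times so late that Theorem 4.2 says nothing. As in the 1-D analysis of [1], we now consider a single edge. Let
$$A=\{(i,j):j\le g_i\},\qquad \frac n3\le g_i\le\frac{2n}3,\qquad\sum_{i=p}^{q-1}|g_{i+1}-g_i|\le\varepsilon(q-p)+1\tag{5.1}$$
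for all $1\le p<q\le n$, where the $g_i$ are integers.

**Theorem 5.1.** *There are absolute constants $\varepsilon,C>0$ with the following property. Let $A$ satisfy (5.1), let $d\ge8\sigma/\varepsilon$, and run the signum SIDE from single pixels on $d\,1_A+\sigma w$. With probability at least $1-C/N$, the evolution passes through a stage with exactly two regions, and one of them differs from $A$ in at most*
$$\exp\big(C\log^{3/4}N\big)=n^{o(1)}$$
*pixels of each column.*

Rescale so that $y=4\delta\tau+w$, where $\delta=d/(8\sigma)\ge1/\varepsilon$. Let $\Gamma$ consist of the endpoints of $\partial A$. Then (4.1) holds with $\beta=B=1/8$, so $C_0$ is absolute. Also $G_I\le C(|I|+\log N)$. In the proof, constants do not depend on $\varepsilon$ or $\delta$. We take $\varepsilon$ small, and then $n$ large.

### ■ 5.1 False Boundaries Are Rough.

Let $s_i$ be the number of pixels of $S$ in column $i$. Call the column *simple* if $0<s_i<n$ and $S$ occupies its lowest $s_i$ pixels. Define the *roughness*
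$$\mathrm{rg}_I(S)=\#\{\text{non-simple columns in }I\}+\sum_{i,\,i+1\in I}|s_{i+1}-s_i|.$$
The sum is at most the number of horizontal bonds in $\partial_IS$. A simple column contains one vertical bond of $\partial S$. A non-simple column contains either two such bonds or at least $n/3$ pixels of $S\triangle A$. Thus
$$\mathrm{rg}_I(S)\le|\partial_IS|-|I|+\frac6n\big|(S\triangle A)_I\big|.\tag{5.2}$$
The last term can be omitted if $S$ contains the bottom row and no entire column.

**Lemma 5.2.** *With probability at least $1-1/N$, the following holds for every window $I$ and every set $S$ which is descending at some time. The number of columns of $I$ in which $S$ differs from $A$ is at most*
$$|I|/8+8\,\mathrm{rg}_I(S)+C\log N.$$

**Proof.** Fix integers $s_i\in[0,n]$ for $i\in I$. Let $J$ be the set of $i$ with $s_i\notin\{0,n,g_i\}$. Call $i\in J$ *blocked* if $y_{(i,s_i)}\le y_{(i,s_i+1)}$. These two pixels have the same mean, so the columns of $J$ are blocked independently with probability $1/2$. If $k$ of them are blocked, then
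$$\mathbb E\,e^{|J|/2-2k}=\Big(e^{1/2}\,\frac{1+e^{-2}}2\Big)^{|J|}\le1.$$
The sum of $\exp(-4\sum|s_{i+1}-s_i|)$ over all sequences is at most $(n+1)e^{0.04|I|}$. By Markov's inequality, with the stated probability, all windows and sequences satisfy
$$|J|\le4k+8\sum|s_{i+1}-s_i|+0.08|I|+C\log N.$$
Take the $s_i$ to be the column counts of $S$. By Lemma 3.1, a blocked column is not simple. A column in which $S$ differs from $A$ is either non-simple or in $J$. ■

### ■ 5.2 Proof of Theorem 5.1.

We assume admissibility, (4.3), the conclusion of Lemma 5.2, and $\max|w_x|\le C\sqrt{\log N}$.

**Step 1: The errors stay local for a polylogarithmic time.** For $h\le t\le\delta n/12$ and $I$ closed for $M_0(t)$, put
$$X_I(t)=\frac{W_I^0(t)+C_0G_I}{t}-|I|.$$
By (3.5) and (5.2),
$$X_I\ge|\partial_IS_0|-|I|+\frac\delta t|M_{0,I}|\ge\mathrm{rg}_I(S_0)+\frac{\delta}{2t}|M_{0,I}|\ge0.\tag{5.3}$$
We claim that at $t=jh$, for all such windows,
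$$X_I(jh)\le a_j|I|+L_j,\qquad\text{where }\ \varepsilon\le a_j\le C_1\varepsilon,\quad L_j=C_2^{\,j}\log N.\tag{5.4}$$

For $j=1$, every pixel of $M_0(h)$ has $z_x\le4h<\delta$. So (a) gives $|M_{0,I}|\le C_0G_I/\delta$. By (3.4),
$$W_I^0(h)\le h\big(|\partial_IA|+4|M_{0,I}|\big)+\delta|M_{0,I}|.$$
Since $|\partial_IA|\le(1+\varepsilon)|I|+1$, the claim follows.

Suppose (5.4) holds at $t=jh$, and let $I$ be closed for $U(t)$. Combine Lemma 3.5 with (3.5), (5.2) and (5.3), and use $G_I/t\le C(\varepsilon|I|+\log N)$. This gives
$$\mathrm{rg}_I(S_{\pm\delta})+\frac\delta t|U_I|\le C\big(a_j|I|+L_j\big).\tag{5.5}$$
If $I$ is minimal, then $S_\delta$ or $S_{-\delta}$ differs from $A$ in each of its columns, except possibly the first. Lemma 5.2 gives
$$|I|-1\le|I|/4+C\big(a_j|I|+L_j\big).$$
For small $\varepsilon$, every minimal window therefore has $|I|\le CL_j$.

Next, $e^{-t/8}\le e^{-j/40}$. So (3.6) and (5.5) give, for $I$ closed for $U(t)$,
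$$X_I(t+h)\le X_I(t)+\bar m/t\le a_{j+1}|I|+CL_j,\qquad a_{j+1}=\big(1+Ce^{-j/40}\big)a_j.$$
The product of these factors converges, which determines $C_1$.

Finally, let $I$ be closed only for $M_0(t+h)$. Extend it by at most $CL_j$ columns to a window $I'$ closed for $U(t)$. The added windows are closed for $M_0(t+h)$. The quantity $X$ is nonnegative, and it is additive over adjacent windows up to $C\log N$. Hence $X_I(t+h)\le X_{I'}(t+h)+C\log N$. This proves (5.4) for $j+1$.

Let $T=jh$ be the first multiple of $h$ with $T\ge\Lambda/\varepsilon$, and put $L=L_j$. Then
$$T\le\delta(\Lambda+1),\qquad L\le\exp\big(C\log^{3/4}N\big).$$
At time $T$, (3.3) and (4.3) exclude islands of level $0$. So $S:=\{u(T)>0\}=S_0$. For windows closed for $M_0$, (5.3) and (5.4) give
$$|\partial_IS|\le(1+C\varepsilon)|I|+L,\qquad\delta|M_{0,I}|\le CT\big(\varepsilon|I|+L\big).\tag{5.6}$$
By (5.5), applied to minimal windows, each component of $M_0$ has $n^{o(1)}$ pixels. Thus $S$ contains the bottom row and misses the top row. Moreover, every column of $S^c$ has between $(1-C\varepsilon)H$ and $(1+C\varepsilon)H$ pixels, where $H=n-g_1\ge n/3$.

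**Step 2: The lowest region meets every column.** Add $4\delta-\bar w$ to both $y$ and $u$, keeping the sets defined above. By (4.3), every $Q\subset S^c$ now satisfies
$$-\varepsilon T|\partial Q|\le y(Q)\le8\delta|Q\cap M_0|+\varepsilon T|\partial Q|.\tag{5.7}$$
Let $K\subset S^c$ be a region on which $u(T)$ takes its minimum $\mu$. The sets $K^c$ and $S$ are descending. By (3.1), (3.2), (5.6) and (5.7),
$$\mu|K|=y(K)+T|\partial K|\ge(1-\varepsilon)T|\partial K|,$$
$$\mu|S^c|\le u(S^c)=y(S^c)+T|\partial S|\le(1+C\varepsilon)Tn.$$
Hence $0\le\mu\le CT/n$, and $|\partial K|\le(1+C\varepsilon)|K|/H$.

Let $k_i$ be the column counts of $K$, and let $\nu$ of them be nonzero. Then
$$\nu+\max k_i-\min k_i\le|\partial K|\le(1+C\varepsilon)\,\nu\,\frac{\max k_i}{H}\le(1+C'\varepsilon)\nu.$$
So $\max k_i\ge H/2$ and $\max k_i-\min k_i\le C'\varepsilon n$. Therefore $K$ meets every column.

**Step 3: That region is almost the whole upper side.** Let $S'=K^c$ and $Q=S'\setminus S$. Let $I$ be a minimal closed window for $M_0\cup Q$. Since $u\ge\mu\ge0$, we get from (3.1), (3.2) and (5.7)
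$$T\big(|\partial_IS'|-|\partial_IS|\big)=(y-u)(Q_I)\le8\delta|M_{0,I}|+\varepsilon T\big(|\partial_IS'|+|\partial_IS|\big).$$
With (5.6), this gives $|\partial_IS'|\le(1+C\varepsilon)|I|+CL$.

Both $S$ and $S'$ contain the bottom row and no entire column. So both have roughness at most $C(\varepsilon|I|+L)$ in $I$. One of them differs from $A$ in each column of $I$, except possibly the first. Lemma 5.2 again forces $|I|\le CL$.

In particular $I$ is not the full window, so one of its two break points is a column in which $S'$ and $A$ agree. Each of $\partial_IS'$ and $\partial_IA$ has at most $CL$ horizontal bonds. It follows that $K$ differs from $A^c$ in at most $CL$ pixels of every column.

By symmetry, there is a region $K'$, with value at least $8\delta-CT/n$, which differs from $A$ in at most $CL$ pixels of every column.

**Step 4: These two regions merge last.** Let $t_1$ be the time at which $K$ and $K'$ first belong to one region. Between $T$ and $t_1$, the regions containing them have area at least $N/4$ and perimeter at most $CLn$. Their speeds are at most $CL/n$, and their values differ by at least $6\delta$ at time $T$. So
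$$t_1\ge c\,\delta n/L.$$

Suppose that $u(t_1)$ is not constant. Then its maximum or its minimum is attained on a region $R$ disjoint from $K\cup K'$. This region has at most $CL$ pixels per column, so $|R|\le CL|\partial R|$. By (3.1) and (3.2),
$$t_1|\partial R|=|(y-u)(R)|\le C\delta\sqrt{\log N}\,|R|.$$
This gives $t_1\le C\delta L\sqrt{\log N}$, a contradiction, since $L=n^{o(1)}$. Hence the merge at $t_1$ is the last one.

Almost surely it involves only two regions. Indeed, each region has value $y(R)/|R|-tv_R$, where $v_R$ belongs to a fixed finite set. Three regions can meet only if their three data averages lie in one of finitely many planes in $\mathbb R^3$, and this has probability zero.

Just before $t_1$ there are therefore exactly two regions, one containing $K$ and the other $K'$. Step 3 completes the proof. ■

## ■ 6 What Remains Open.

We have not shown that the SIDE started from single pixels succeeds at arbitrarily low contrast in Gaussian noise. Theorem 4.5 reaches that regime only by starting from blocks. The Bernoulli example rules out a statement for all pairs of distributions, but it does not decide the Gaussian case. The constants $4/27$ and $4$ come from a first-moment count and are not claimed to be sharp. Theorem 5.1 is limited to the signum force, nearly horizontal edges, and a large constant contrast-to-noise ratio. We do not know whether its error $n^{o(1)}$ can be reduced to $O(\log n)$.
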